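\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\AL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}

\title{A conditional gradient augmented Lagrangian method\\ beyond the $1/\sqrt{k}$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization with affine constraints over a compact domain that is accessed through linear minimization. The method CGAL of Yurtsever, Fercoq and Cevher has error $O(N^{-1/2})$ after $N$ oracle calls, with a constant governed by the diameter of the domain. We give a variant that keeps this rate, the oracle and the order of storage. In its sharper bound, the diameter is replaced by the distance from the atoms of approximate solutions to the optimal face. Under a H\"older error bound with exponent $\theta\le 1/2$ for this distance, the objective residual and the feasibility gap are $\widetilde O(N^{-1/(2-2\theta)})$. The bound is dimension-free, and we prove that its exponent is optimal. In particular, every trace-constrained semidefinite program that has a Lagrange multiplier is solved at the rate $\widetilde O(N^{-1/(2-2^{1-d})})$, where $d\ge1$ bounds the singularity degree of its optimal set. This needs neither strict complementarity, nondegeneracy nor uniqueness.
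\end{abstract}

\section{INTRODUCTION}

Our subject is the problem
\begin{equation}\tag{$P$}\label{P}
\underset{x}{\text{minimize}}\quad \psi(x):=f(x)+g(Bx)\qquad\text{subject to}\quad x\in\X,\quad Ax\in\K .
\end{equation}
Here $\X\subset\R^n$ is compact and convex, $\K\subset\R^p$ is closed and convex, and $A,B$ are linear maps. The function $f$ is convex with Lipschitz gradient, and $g:\R^q\to\R$ is convex and $L_g$-Lipschitz. We access $\X$ only through an exact linear minimization oracle,
\[
\lmo(v)\in\arg\min_{s\in\X}\ip{v}{s}.
\]

This is the oracle of the conditional gradient method (CGM) of Frank and Wolfe (1956). In semidefinite programming (SDP) it costs one extreme eigenvector, whereas a projection costs an eigendecomposition. Yurtsever, Fercoq and Cevher (2019) combined it with an augmented Lagrangian. Their main theorem bounds the objective residual and the feasibility gap of the resulting method, CGAL, by $O(N^{-1/2})$ after $N$ calls.

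That rate cannot be improved uniformly over all instances. The faster dimension-free guarantees for \eqref{P} that we know from the literature require a stronger oracle or special geometry, and they do not cover degenerate SDPs. The obstacle is that oracle answers are typically extreme points. When the solution lies inside a face, they stay far from it, and every step incurs an error proportional to the squared diameter.

We propose balanced CGAL (BCGAL), which removes the part of this error that is parallel to the face. It averages a few answers to perturbed queries so that their components along the face cancel. It then raises the penalty parameter in inverse proportion to the length of what remains. The face is never identified, and it need not be exposed. Our results are as follows.
\begin{itemize}
\item BCGAL always has the rate $O(N^{-1/2})$. It also reaches accuracy $\epsilon$ in $O(\tau^{-2}\delta^2\epsilon^{-2}\log^2(e/\delta))$ calls, where $\delta=\delta(\epsilon)$ is a local substitute for the diameter and $\tau$ is set by the width of the face (Theorem~\ref{thm:main}).
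\item A H\"older error bound gives the rate $\widetilde O(N^{-1/(2-2\theta)})$. No deterministic method has a better dimension-free exponent (Corollary~\ref{cor:holder} and Theorem~\ref{thm:lower}).
\item Suppose that the solution is unique, or that the objective is linear or quadratic and the constraints are conic. Then the rate is $o(N^{-1/2})$ on every compact convex domain, and polynomially faster for semialgebraic data (Corollary~\ref{cor:all} and Section~\ref{sec:ext}). For SDPs the exponent is explicit (Corollary~\ref{cor:sdp}).
\end{itemize}

Section~\ref{sec:prelim} sets up the geometry, and Section~\ref{sec:alg} states the method and its guarantees. Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:sdp} treats SDPs, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^\top$ for an adjoint, and $\iota_\K$ for the indicator function of $\K$. The solution set $\X^\star$ is assumed nonempty, and $\psi^\star$ is the optimal value. The symbol $\widetilde O$ hides logarithmic factors.

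\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Metric and Scaling}

Put $Ex=(Ax,Bx)$ and $h(r_1,r_2)=\iota_\K(r_1)+g(r_2)$. Fix a linear map $M$ and the seminorm $|u|=\|Mu\|$ such that
\[
\|Eu\|\le|u|\quad\text{for all }u,\qquad f(x)=\ip{c}{x}+\phi(Mx),
\]
where $\phi$ is convex with $L$-Lipschitz gradient on $M\X$. A multiple of the identity is always a valid choice. For linear $f$ we may take $M=E$ and $L=0$.

We assume throughout that
\[
|x-x'|\le1\quad\text{for all }x,x'\in\X,\qquad L_g\le1 .
\]
This is a choice of units. If $D$ bounds the diameter, divide $M$, $E$ and $\K$ by $D$, rescale the arguments of $\phi$ and $g$ to match, and divide the objective by $D\Lambda$ for some positive $\Lambda\ge L_g$.

\subsection{Augmented Lagrangian}

Fix a multiplier estimate $y$ with $\|y\|\le1$; the choice $y=0$ is allowed. For $\lambda>0$ let
\[
\AL_\lambda(x)=f(x)+\min_r\Big\{h(r)+\ip{y}{Ex-r}+\frac\lambda2\|Ex-r\|^2\Big\}.
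\]
The minimizer is $r=\operatorname{prox}_{h/\lambda}(Ex+y/\lambda)$. With $u=\lambda(Ex-r)$, the standard properties of the Moreau envelope give
\begin{equation}\label{eq:grad}
y+u\in\partial h(r),\qquad \nabla\AL_\lambda(x)=\nabla f(x)+E^\top(y+u).
\end{equation}
The function $\AL_\lambda$ is convex and $(L+\lambda)$-smooth with respect to $|\cdot|$. Taking $r=Ex^\star$ shows that $\AL_\lambda(x^\star)\le\psi^\star$ for $x^\star\in\X^\star$.

\subsection{Spread Around a Face}

A \emph{core} is a closed convex set $\F\subset\X$ together with a solution $x^\star$ in its relative interior. The main example is the \emph{optimal face}. For this, take $x^\star$ in the relative interior of $\X^\star$ and let $\F$ be the smallest face of $\X$ containing $x^\star$. This face contains $\X^\star$.

Let $\mathcal T=\operatorname{span}(\F-x^\star)$. The \emph{width} $\rho$ of the core is the radius of the largest ball of the subspace $M\mathcal T$, centered at $0$, that lies in $M(\F-x^\star)$. It is always positive, and we set $\rho=\infty$ if $M\mathcal T=\{0\}$.

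For $x\in\X$ define
\[
\var(x)=\sup\sum_j\beta_j\min_{\bar s\in\F}|s_j-\bar s|^2,\qquad
\spr(x)=\max\big\{\sqrt{\var(x)},\,|x-x^\star|\big\}.
\]
The supremum runs over all finite convex combinations $x=\sum_j\beta_js_j$ with $s_j\in\X$. Concatenating such representations shows that $\var$ is concave. We call $\spr(x)\le1$ the \emph{spread} of $x$.

\section{ALGORITHM}\label{sec:alg}

\begin{algorithm}[ht]
\caption{BCGAL}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in\X$, $y$ with $\|y\|\le1$, $\tau\in(0,1]$, integer $N$
\State $\lambda_1=\sqrt N$ and $t=64/(\tau\sqrt N)$
\State $x_1\gets$ result of $N$ CGM steps on $\AL_{\lambda_1}$ from $x_0$, with step sizes $2/(j+1)$, $j=1,\dots,N$
\For{$k=1,2,\dots$}
 \State $v_k=\nabla\AL_{\lambda_k}(x_k)$ and $s_k=\lmo(v_k)$
 \If{$\ip{v_k}{x_k-s_k}>31/\sqrt N$} \Comment{plain step}
  \State $\lambda_{k+1}=\lambda_k$ and $\eta_k=1/(2\lambda_k\sqrt N)$
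 \Else \Comment{balanced step}
  \State $s_k\gets\textsc{Balance}(x_k,v_k,s_k,\lambda_k)$
  \State $\omega_k=\max\{|s_k-x_k|,1/\lambda_k\}$ and $a_k=t/\omega_k$
  \State $\lambda_{k+1}=\lambda_k+a_k$ and $\eta_k=a_k/\lambda_{k+1}$
 \EndIf
 \State $x_{k+1}=x_k+\eta_k(s_k-x_k)$
\EndFor
\State Halt when the loop requests its $(N+1)$st oracle call, counting those in \textsc{Balance}.
\State \textbf{Output:} the latest iterate, denoted $\hat x_N$
\Statex
\Function{Balance}{$x,v,s,\lambda$}
\While{$|s-x|>1/\lambda$}
 \State $z=M(s-x)$ and $s'=\lmo(v+tM^\top z/\|z\|)$
 \State \textbf{if} $\ip{z}{M(s'-x)}>-\tau\|z\|$ \textbf{then break}
 \State $s\gets(s+\tau\|z\|s')/(1+\tau\|z\|)$
\EndWhile
\State \Return $s$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Design of BCGAL}

The method makes $2N$ oracle calls and stores a constant number of vectors. Its output is a convex combination of oracle answers. The first $N$ calls reach the accuracy guaranteed for CGAL, and the loop improves on it.

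\paragraph{Plain step.} While the Frank--Wolfe gap is large, we take a short CGM step at fixed penalty. Once the gap is small, the linear function $\ip{v_k}{\cdot}$ is nearly constant on the core.

\paragraph{Balancing.} At that point, a perturbation of size $t$ can steer the oracle in any direction along the core. \textsc{Balance} steers it against the current displacement $s-x$. It stops making progress only when a fixed fraction of the displacement is transverse to the core.

\paragraph{Penalty update.} A short displacement permits a large increment $a_k$. For equality constraints $Ax=b$, the running multiplier $y+\lambda_k(Ax_k-b)$ changes by $a_k(As_k-b)$. The penalty update is thus also a dual ascent step with a normalized step size.

\subsection{Theoretical Guarantees of BCGAL}

\paragraph{Strong duality.} We assume that there is a multiplier $y^\star$ with
\begin{equation}\label{eq:saddle}
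f(x)+h(r)+\ip{y^\star}{Ex-r}\ge\psi^\star\qquad\text{for all }x\in\X\text{ and all }r .
\end{equation}
Slater's condition is sufficient for this. Put $R=\max\{1,\|y-y^\star\|\}$. Our scaling divides $y^\star$ by $\Lambda$, so $R=1$ when $y=0$ and $\Lambda$ is large enough.

\paragraph{$\epsilon$-solution.} Let $\res(x)=\max\{\psi(x)-\psi^\star,\dist(Ax,\K)\}$. A point $x\in\X$ is an $\epsilon$-solution if $\res(x)\le\epsilon$. This controls the objective on both sides, because \eqref{eq:saddle} with $r=(\operatorname{proj}_\K(Ax),Bx)$ gives
\begin{equation}\label{eq:below}
\psi(x)-\psi^\star\ge-\|y^\star\|\dist(Ax,\K).
\end{equation}

\paragraph{Local diameter.} Given a core and $\epsilon\in(0,1]$, let $\delta(\epsilon)$ be the least $\delta\ge\sqrt\epsilon$ such that
\begin{equation}\label{eq:delta}
\spr(x)^2\le\delta^2\max\{1,\res(x)/\epsilon\}\qquad\text{for all }x\in\X .
\end{equation}
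We always have $\delta(\epsilon)\le1$. Neither the core nor $\delta(\cdot)$ is an input to the method.

\begin{theorem}\label{thm:main}
Let $\sqrt N\ge\max\{L,512/\tau\}$.

\textup{(i)} The output of BCGAL satisfies $\res(\hat x_N)\le\max\{6R^2,320/\tau\}/\sqrt N$.

\textup{(ii)} Suppose that $R=1$. Take any core of width $\rho\ge4\tau$ and any $\epsilon\in(0,1]$ with $\delta:=\delta(\epsilon)\le\tau$. Then $\hat x_N$ is an $\epsilon$-solution whenever
\begin{equation}\label{eq:N}
\sqrt N\ \ge\ 2^{13}\,\frac{\delta\,(1+\ln(1/\delta))}{\tau\,\epsilon}.
\end{equation}
\end{theorem}

Part (i) recovers the rate of CGAL, and part (ii) is the improvement. In all corollaries we assume $R=1$ and fix $\tau\le\min\{1,\rho/4\}$. Section~\ref{sec:ext} explains how to proceed when $\|y^\star\|$ and $\rho$ are unknown.

\begin{corollary}\label{cor:holder}
Suppose that, for some $\kappa\ge1$ and $\theta\in(0,1/2]$, a core satisfies
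\begin{equation}\label{eq:holder}
\spr(x)\le\kappa\res(x)^\theta\qquad\text{for all }x\in\X .
\end{equation}
For $\epsilon\le(\tau/\kappa)^{1/\theta}$, BCGAL finds an $\epsilon$-solution with
\[
O\Big(L^2+\frac{\kappa^2}{\tau^2}\,\frac{\ln^2(e/\epsilon)}{\epsilon^{2-2\theta}}\Big)
\]
oracle calls, where the hidden constant is absolute. Hence $\res(\hat x_N)=O\big((\ln^2N/N)^{1/(2-2\theta)}\big)$.
\end{corollary}

\begin{corollary}\label{cor:all}
Suppose that $M$ is constant on $\X^\star$, and take the optimal face as the core. Then $\res(\hat x_N)=o(N^{-1/2})$. If $\X,\K,f,g$ are also semialgebraic, then \eqref{eq:holder} holds for some $\kappa$ and some $\theta>0$.
\end{corollary}

The hypothesis on $M$ holds whenever the solution is unique. It also holds, with $M=A$, for every problem with a linear objective and equality constraints.

The exponent in Corollary~\ref{cor:holder} is optimal among dimension-free bounds.

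\begin{theorem}\label{thm:lower}
Fix $\theta\in(0,1/2]$ and $N\ge1$. Consider a deterministic method that learns about $\X$ only from a starting point and at most $N$ oracle calls, and that returns a point $\hat x\in\X$. There is an instance in dimension $2N+4$, with $f=0$, $g=0$, $y^\star=0$ and a core of infinite width satisfying \eqref{eq:holder} with $\kappa=1$, and a valid oracle for it, such that
\[
\res(\hat x)\ge\tfrac12(N+2)^{-1/(2-2\theta)}.
\]
\end{theorem}

\subsection{Extensions for Conic Constraints and Unknown Parameters}\label{sec:ext}

Let $g=0$, $f(x)=\ip{c}{x}+\frac12\|Qx\|^2$ and $\K=b+\mathcal C$, where $\mathcal C$ is a closed convex cone. Introduce a slack variable $r\in\mathcal C$, restricted to a ball about $0$ that contains $A\X-b$, and impose $Ax-r=b$. Minimizing $\ip{v}{r}$ over this truncated cone amounts to rescaling $\operatorname{proj}_{\mathcal C}(-v)$. The map $M(x,r)=(Ax-r,Qx)$ is constant on the new solution set, by feasibility and strict convexity of $\|\cdot\|^2$. The multiplier remains valid, and $\dist(Ax,\K)\le\|Ax-r-b\|$. So Corollary~\ref{cor:all} applies to these problems without a uniqueness assumption.

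If $\rho$ and $\|y^\star\|$ are unknown, take $y=0$, $\tau=1/\ln N$ and $\Lambda=\ln N$. For large $N$ we then have $L_g\le1$, $R=1$ and $\rho\ge4\tau$. Dividing the objective by $\Lambda$ changes $\res$ by a factor of at most $\Lambda$, and $\kappa$ by a factor of at most $\Lambda^\theta$. Corollary~\ref{cor:holder} therefore still gives $\widetilde O(N^{-1/(2-2\theta)})$. Restarting with doubled budgets removes the need to fix $N$ in advance.

\section{RELATED WORK}\label{sec:related}

We concentrate on methods based on linear minimization, and on the ideas from which BCGAL is built.

\textbf{Yurtsever et al.\ (2018, 2019)} obtain $O(N^{-1/2})$ for \eqref{P}, first with a quadratic penalty and then with CGAL. We follow them in taking conditional gradient steps under a growing penalty, and Lemma~\ref{lem:res} adapts their conversion of Lagrangian bounds into residual bounds. Their penalty schedule is fixed in advance, whereas ours depends on the observed displacements.

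\textbf{Lan et al.\ (2021), Zhang et al.\ (2024) and Wang et al.\ (2026)} treat nonlinear constraints or proximal blocks, with the same exponent $1/2$ for the residuals. Zhang et al.\ use a Kurdyka--\L ojasiewicz exponent to convert residual bounds into distances to the solution set. Here the error bound accelerates the residuals themselves.

\textbf{Garber et al.\ (2023)} prove $O(1/N)$ under a primal curvature condition, using a weak proximal oracle. For SDPs that oracle needs as many eigenvectors as the rank of the solution. \textbf{Ding and Grimmer (2023)} obtain faster rates for spectral bundle methods under strict complementarity.

\textbf{Garber (2026)} removes strict complementarity from linear convergence over the spectrahedron, assuming quadratic growth. \textbf{Pokutta (2026)} proves $o(1/N)$ for CGM on fixed instances, under a local curvature condition on the domain. Both results concern smooth problems without the constraint $Ax\in\K$.

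\textbf{Halbey et al.\ (2026)} minimize Lipschitz convex functions with $O(n^2\log(1/\epsilon))$ oracle calls by cutting planes. In fixed dimension this is asymptotically faster than BCGAL. However, the count is quadratic in the dimension, and the methods store ellipsoids or past cuts. Our bounds belong to the dimension-free setting of CGAL.

\textbf{Combettes and Pokutta (2020) and Chen and Sun (2022)} combine several oracle answers to reduce zigzagging in smooth problems. The update in \textsc{Balance} is a von Neumann minimum-norm iteration, whose linear convergence under a ball condition was analyzed by \textbf{Epelman and Freund (2000)}. Under the duality between conditional gradient and subgradient methods (Bach, 2015), it seeks a short Goldstein subgradient.

\textbf{Davis and Jiang (2022)} use such subgradients to cancel the component normal to an active manifold, which is the idea closest to balancing. Their analysis is local and assumes quadratic growth and a smooth substructure. We assume neither. Instead, we charge the uncancelled components to the concave function $\var$ at the primal iterate.

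\textbf{Yang and Lin (2018)} obtain the complexity $\widetilde O(\epsilon^{-2+2\theta})$ under ordinary H\"older error bounds, using projections. Our lower bound combines the simplex example of \textbf{Jaggi (2013) and Lan (2013)} with the resisting oracle of \textbf{Nemirovski and Yudin (1983)}.

\section{APPLICATION TO SEMIDEFINITE PROGRAMMING}\label{sec:sdp}

Consider
\begin{equation}\label{eq:sdp}
\text{minimize }\ip{c}{x}\quad\text{subject to}\quad Ax=b,\quad x\in\X=\{x\in\mathbb S^n_+:\tr x=\alpha\},
\end{equation}
with $\alpha>0$ and $M=A$. Linear inequalities and the constraint $\tr x\le\alpha$ fit this form once slack variables are placed on the diagonal of a larger matrix. This covers the max-cut, clustering and generalized eigenvector relaxations on which CGAL was tested.

Every query of BCGAL has the form $c+A^\top y'$, so it costs one extreme eigenvector. All decisions depend on the iterates only through $Ax$ and $\ip{c}{x}$. The matrices are updated linearly, so they can be replaced by sketches as in Yurtsever et al.\ (2021).

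Let $\mathcal A$ be the affine space defined by $\tr x=\alpha$, $Ax=b$ and $\ip{c}{x}=\psi^\star$. Let $x^\star$ be a solution of maximal rank. Facial reduction (Borwein and Wolkowicz, 1981; Sturm, 2000) provides subspaces
\[
\R^n=\mathcal U_0\supsetneq\mathcal U_1\supsetneq\dots\supsetneq\mathcal U_d=\operatorname{range}(x^\star)
\]
and symmetric matrices $Z_1,\dots,Z_d$ with two properties. First, $\ip{Z_i}{\cdot}$ vanishes on $\mathcal A$. Second, the quadratic form of $Z_i$ restricted to $\mathcal U_{i-1}$ is positive semidefinite with kernel $\mathcal U_i$. The least possible $d$ is the \emph{singularity degree} of the optimal set. We always have $d\le n-1$, and strict complementarity implies $d\le1$.

\begin{corollary}\label{cor:sdp}
Suppose that \eqref{eq:sdp} has a multiplier, and put $\theta=2^{-\max\{d,1\}}$. Then the optimal face satisfies \eqref{eq:holder} for some $\kappa$, and
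\[
|\ip{c}{\hat x_N}-\psi^\star|+\|A\hat x_N-b\|=O\big((\ln^2N/N)^{1/(2-2\theta)}\big).
\]
\end{corollary}

For $d=1,2,3$ the rates are $\widetilde O(N^{-1})$, $\widetilde O(N^{-2/3})$ and $\widetilde O(N^{-4/7})$. The exponent exceeds $1/2$ for every $d$. The constants $\kappa$ and $\rho$ depend on the instance.

\section{CONCLUSIONS}\label{sec:concl}

Balancing replaces the diameter in the guarantee of CGAL by a local quantity. This gives the optimal dimension-free exponent under \eqref{eq:holder}, and a polynomial improvement on every trace-constrained SDP with a multiplier. The results concern a modified method with exact oracles. We have not optimized the numerical constants, and we make no claim about practical speed. Two questions remain open: whether Corollary~\ref{cor:all} holds when $M$ is not constant on $\X^\star$, and whether the special structure of SDPs permits a better exponent with the same storage.

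\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 25, 2015.
\item J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\item J.~Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 1981.
\item Z.~Chen and Y.~Sun. Accelerating Frank--Wolfe via averaging step directions. arXiv:2205.11794, 2022.
\item C.~Combettes and S.~Pokutta. Boosting Frank--Wolfe by chasing gradients. In \emph{ICML}, 2020.
\item D.~Davis and L.~Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.
\item L.~Ding and B.~Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. \emph{SIAM J. Optim.}, 33, 2023.
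\item M.~Epelman and R.~Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. \emph{Math. Program.}, 88, 2000.
\item M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\item D.~Garber. Linear convergence of a Frank--Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.
\item D.~Garber, T.~Livney, and S.~Sabach. Faster projection-free augmented Lagrangian methods via weak proximal oracle. In \emph{AISTATS}, 2023.
\item J.~Halbey, K.~Welzel, and S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
\item M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\item G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
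\item G.~Lan, E.~Romeijn, and Z.~Zhou. Conditional gradient methods for convex optimization with general affine and nonlinear constraints. \emph{SIAM J. Optim.}, 31, 2021.
\item A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\item S.~Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.
\item J.~Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10, 2000.
\item X.~Wang, T.~K.~Pong, and Z.~Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539, 2026.
\item T.~Yang and Q.~Lin. RSG: beating subgradient method without smoothness and strong convexity. \emph{J. Mach. Learn. Res.}, 19, 2018.
\item A.~Yurtsever, O.~Fercoq, F.~Locatello, and V.~Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In \emph{ICML}, 2018.
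\item A.~Yurtsever, O.~Fercoq, and V.~Cevher. A conditional gradient-based augmented Lagrangian framework. arXiv:1901.04013, 2019.
\item A.~Yurtsever, J.~Tropp, O.~Fercoq, M.~Udell, and V.~Cevher. Scalable semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\item H.~Zhang, L.~Zeng, and T.~K.~Pong. A single-loop proximal-conditional-gradient penalty method. arXiv:2409.14957, 2024.
\end{list}}

\appendix

\section{Proof of convergence}

This appendix proves Theorem~\ref{thm:main}. Let $K\le N$ be the iteration in which the loop makes its $N$th oracle call. For the analysis we let this iteration finish, so the output is $x_K$ or $x_{K+1}$. The assumption on $N$ gives
\[
\lambda_k\ge\sqrt N\ge\max\{L,512\},\qquad t\le1/8 .
\]
At a balanced step, $s_k$ denotes the output of \textsc{Balance}, and we have $\omega_k\le1$ and $a_k\le t\lambda_k\le\lambda_k/8$.

Let $r_k,u_k$ be the vectors in \eqref{eq:grad} at $(x_k,\lambda_k)$. Our potential is
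\[
W_k=\lambda_k\big(\AL_{\lambda_k}(x_k)-\psi^\star\big)
=\lambda_k\big(f(x_k)+h(r_k)-\psi^\star\big)+\ip{y}{u_k}+\tfrac12\|u_k\|^2,
\qquad w_k=W_k+2R^2 .
\]
On a convex function with curvature constant $C$, $N$ steps of CGM leave an error of at most $2C/(N+2)$ (Jaggi, 2013, Theorem~1). Here $C\le L+\lambda_1\le2\lambda_1$ and $\min_\X\AL_{\lambda_1}\le\psi^\star$. Hence $W_1\le4$ and $w_1\le6R^2$.

\subsection{One-step estimates}

\begin{lemma}\label{lem:res}
For all $k$ we have $W_k\ge-R^2/2$, $w_k\ge3/2$, $\|u_k\|^2\le4w_k$ and $\res(x_k)\le w_k/\lambda_k$.
\end{lemma}

\begin{proof}
Drop the index $k$. By \eqref{eq:saddle}, $W\ge\frac12\|u\|^2-R\|u\|$. Completing squares and using $R\ge1$, the right side is at least each of
\[
-\tfrac12R^2,\qquad \tfrac14\|u\|^2-R^2,\qquad \|u\|-2R^2 .
\]
This gives the first three claims, as well as $\dist(Ax,\K)\le\|u\|/\lambda\le w/\lambda$. Since $L_g\le1$, we have $\psi(x)\le f(x)+h(r)+\|u\|/\lambda$. With $\|y\|\le1$ this yields
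\[
\lambda(\psi(x)-\psi^\star)\le W+2\|u\|-\tfrac12\|u\|^2\le W+2\le w.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
A plain step satisfies $w_{k+1}\le w_k-15/N$. For any $x^\star\in\X^\star$, a balanced step satisfies
\[
w_{k+1}\le w_k+a_k\ip{v_k}{s_k-x^\star}+a_kt\Big(\frac32\omega_k+\frac{4w_k}{\lambda_k}\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and mark the next iterate by $+$. In a plain step, $\AL_\lambda$ is $2\lambda$-smooth and $\lambda\eta=1/(2\sqrt N)$. Therefore
\[
W^+\le W-\lambda\eta\ip{v}{x-s}+(\lambda\eta)^2\le W-\frac{31}{2N}+\frac1{4N}.
\]

In a balanced step, use the old $r$ as a candidate in the minimum that defines $\AL_{\lambda^+}(x^+)$. Since $L\le\lambda^+$,
\[
\lambda^+(Ex^+-r)=u+a(Es-r),\qquad
\lambda^+f(x^+)\le\lambda^+f(x)+a\ip{\nabla f(x)}{s-x}+\tfrac12a^2|s-x|^2 .
\]
Expanding the square gives
\begin{align*}
W^+\le W&+a\big[f(x)+\ip{\nabla f(x)}{s-x}+h(r)+\ip{y+u}{Es-r}-\psi^\star\big]\\
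&+\tfrac12a^2\big(|s-x|^2+\|Es-r\|^2\big).
\end{align*}
Convexity and \eqref{eq:grad} give $f(x)+\ip{\nabla f(x)}{x^\star-x}\le f(x^\star)$ and $h(r)+\ip{y+u}{Ex^\star-r}\le h(Ex^\star)$. So the bracket is at most $\ip{v}{s-x^\star}$.

Also $\|Es-r\|\le\omega+\|u\|/\lambda$, so the last term is at most $a^2(\frac32\omega^2+\|u\|^2/\lambda^2)$. The claim follows from $a\omega=t$, $a\le t\lambda$ and $\|u\|^2\le4w$.
\end{proof}

\subsection{The balancing procedure}

\begin{lemma}\label{lem:bal}
Consider a balanced step, with the index $k$ dropped.

\textup{(a)} \textsc{Balance} makes at most $1+2\tau^{-2}\ln(1/\omega)$ calls, and $\ip{v}{s-x^\star}\le t$.

\textup{(b)} Suppose that $R=1$, $\rho\ge4\tau$ and $|x-x^\star|\le\tau$. With $\sigma=\sqrt{\var(s)}$, we have
\[
\ip{v}{s-x^\star}\le t\sigma+\frac t8\big(\sigma+\omega+|x-x^\star|\big),\qquad
\omega\le\max\big\{1/\lambda,\ 2(\sigma+|x-x^\star|)\big\}.
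\]
\end{lemma}

\begin{proof}
(a) An update replaces $z$ by $(z+\tau\|z\|z')/(1+\tau\|z\|)$, where $z'=M(s'-x)$ satisfies $\|z'\|\le1$ and $\ip{z}{z'}\le-\tau\|z\|$. The new squared norm is therefore at most $(1-\tau^2)\|z\|^2$. Initially $\|z\|\le1$, so the procedure terminates. If it makes $m\ge1$ calls, then at the last call
\[
\omega\le\|z\|\le\exp(-\tau^2(m-1)/2),
\]
which bounds $m$.

The output is a convex combination $s=\sum_j\beta_js^j$. Each $s^j$ minimizes $\ip{v+tM^\top z^j}{\cdot}$ over $\X$ for some $\|z^j\|\le1$, with $z^j=0$ for the initial answer. Thus
\begin{equation}\label{eq:atom}
\ip{v}{s^j-x'}\le t\,|s^j-x'|\qquad\text{for all }x'\in\X .
\end{equation}
Taking $x'=x^\star$ and averaging completes (a).

(b) Convexity and Lemma~\ref{lem:res} give $\ip{v}{x^\star-x}\le\psi^\star-\AL_\lambda(x)\le1/(2\lambda)$. The Frank--Wolfe gap at a balanced step is at most $31/\sqrt N$. Adding the two bounds,
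\begin{equation}\label{eq:gap}
\ip{v}{x^\star-x'}\le32/\sqrt N=\tau t/2\qquad\text{for all }x'\in\X .
\end{equation}

\emph{The gradient along the core.} We claim that
\begin{equation}\label{eq:flat}
\ip{v}{\xi}\le t\,|\xi|/8\qquad\text{for all }\xi\in\mathcal T .
\end{equation}
First let $M\xi=0$, so that $E\xi=0$. For small $\gamma>0$, the points $x^\star\pm\gamma\xi$ lie in $\F$, are feasible, and have objective values $\psi^\star\pm\gamma\ip{c}{\xi}$. Hence $\ip{c}{\xi}=0$. Since $v=c+M^\top\nabla\phi(Mx)+E^\top(y+u)$, we get $\ip{v}{\xi}=0$.

Now let $M\xi\ne0$. Because $\rho\ge4\tau$, some $x'\in\F$ has $M(x^\star-x')=4\tau M\xi/|\xi|$. By the first case, $\ip{v}{x^\star-x'}=4\tau\ip{v}{\xi}/|\xi|$. So \eqref{eq:gap} proves \eqref{eq:flat}.

\emph{First inequality.} Let $\bar s^j\in\F$ be nearest to $s^j$ in $|\cdot|$, and put $\bar s=\sum_j\beta_j\bar s^j\in\F$. Jensen's inequality gives
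\[
|s-\bar s|\le\sum_j\beta_j|s^j-\bar s^j|\le\sigma .
\]
By \eqref{eq:atom}, $\ip{v}{s-\bar s}\le t\sigma$. By \eqref{eq:flat}, $\ip{v}{\bar s-x^\star}\le\frac t8(\sigma+\omega+|x-x^\star|)$. The sum of these bounds is the first inequality.

\emph{Second inequality.} If $\omega>1/\lambda$, the procedure ended at the break statement, and $\omega=\|z\|$ for $z=M(s-x)$. Put $\hat z=z/\|z\|$, let $s'$ be the last oracle answer, and let $\Pi$ be the orthogonal projector onto $M\mathcal T$. Since $\rho\ge4\tau$, there is $x'\in\F$ with
\[
|x'-x^\star|\le4\tau,\qquad \ip{\hat z}{M(x'-x^\star)}=-4\tau\|\Pi\hat z\| .
\]
Optimality of $s'$, followed by \eqref{eq:flat} and \eqref{eq:gap}, gives
\[
t\ip{\hat z}{M(s'-x')}\le\ip{v}{x'-x^\star}+\ip{v}{x^\star-s'}\le\tau t .
\]
The break condition now yields
\[
-\tau<\ip{\hat z}{M(s'-x)}\le\tau-4\tau\|\Pi\hat z\|+|x-x^\star| .
\]
Thus $\|\Pi\hat z\|<3/4$, and so $\|z\|\le2\|(I-\Pi)z\|$. Finally, $M(\bar s-x^\star)\in M\mathcal T$ implies
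\[
\|(I-\Pi)z\|\le|s-\bar s|+|x^\star-x|\le\sigma+|x-x^\star| .\qedhere
\]
\end{proof}

\subsection{The worst-case bound}

Let $\Gamma=\max\{6R^2/\sqrt N,5t\}$. We show that $w_k\le\Gamma\lambda_k$ for all $k$. This holds for $k=1$, and plain steps preserve it. At a balanced step, Lemmas~\ref{lem:step} and~\ref{lem:bal}(a), with $t\le1/8$, give
\[
w_{k+1}\le\Gamma\lambda_k+a_k\big(\tfrac52t+4t\Gamma\big)\le\Gamma(\lambda_k+a_k).
\]
Lemma~\ref{lem:res} then proves part (i). \qed

\subsection{The improved bound}

Assume the hypotheses of part (ii). Then $w_1\le6$, and \eqref{eq:N} gives $t\delta/\epsilon\le1/128$. Define
\[
\mu_k=\max\{8/\epsilon,\lambda_k\},\qquad \nu_k=\delta\sqrt{\mu_k/\lambda_k},\qquad \sigma_k=\sqrt{\var(s_k)} .
\]
Let $\mathcal B_k$ be the set of balanced iterations among $1,\dots,k$, and put
\[
S_k=\sum_{j\in\mathcal B_k}a_j(\sigma_j+\nu_j).
\]

\paragraph{Charging the atoms to the iterate.} The function $\var$ is concave and nonnegative. A balanced step therefore increases $\lambda_j\var(x_j)$ by at least $a_j\sigma_j^2$. A plain step retains at least the fraction $1-\eta_j\ge1-1/(2N)$ of this quantity. There are at most $N$ plain steps, and $(1-1/(2N))^N\ge1/2$. Hence, for $k\le K$,
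\begin{equation}\label{eq:charge}
\sum_{j\in\mathcal B_k}a_j\sigma_j^2\le2\lambda_{k+1}\var(x_{k+1}).
\end{equation}
Use Cauchy--Schwarz with $\sum_{j\in\mathcal B_k}a_j\le\lambda_{k+1}$, and then \eqref{eq:charge}, \eqref{eq:delta} and Lemma~\ref{lem:res}:
\[
\sum_{j\in\mathcal B_k}a_j\sigma_j
\le\sqrt2\,\delta\lambda_{k+1}\max\Big\{1,\frac{w_{k+1}}{\epsilon\lambda_{k+1}}\Big\}^{1/2}
\le\frac32\,\delta\max\Big\{\lambda_{k+1},\frac{w_{k+1}}{\epsilon}\Big\}.
\]
Next, $\lambda_{j+1}\le\frac98\lambda_j$ implies $a_j/\sqrt{\lambda_j}\le\frac52(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j})$. Since $\mu_j$ is nondecreasing, telescoping gives $\sum_{j\in\mathcal B_k}a_j\nu_j\le\frac52\delta\mu_{k+1}$. Altogether,
\begin{equation}\label{eq:S}
S_k\le\frac{4\delta}{\epsilon}\max\{\epsilon\mu_{k+1},w_{k+1}\}.
\end{equation}

\paragraph{Bounding the potential.} We prove by induction that
\begin{equation}\label{eq:inv}
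w_k\le\epsilon\mu_k\qquad\text{for }1\le k\le K+1 .
\end{equation}
The case $k=1$ holds because $w_1\le6$. Suppose that \eqref{eq:inv} holds for all indices $j\le k$, where $k\le K$. For these indices,
\[
|x_j-x^\star|\le\nu_j,\qquad \frac1{\lambda_j}\le\frac{w_j}{\lambda_j}\le\nu_j,\qquad \nu_j\le\tau .
\]
The first bound follows from \eqref{eq:delta} and $\res(x_j)\le\epsilon\mu_j/\lambda_j$. For the second, $\epsilon\mu_j/\lambda_j=\max\{8/\lambda_j,\epsilon\}$ is at most $1$, hence at most its own square root, and $\sqrt\epsilon\le\delta$. For the third, $\nu_j^2\le\max\{\delta^2,8\delta^2/(\epsilon\sqrt N)\}\le\tau^2$ by \eqref{eq:N} and $\delta\le\tau$.

So Lemma~\ref{lem:bal}(b) applies to every $j\in\mathcal B_k$. It gives
\begin{equation}\label{eq:omega}
\omega_j\le2(\sigma_j+\nu_j).
\end{equation}
Combined with Lemma~\ref{lem:step}, it also gives
\begin{equation}\label{eq:incr}
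w_{j+1}-w_j\le a_jt\Big[\sigma_j+\tfrac38(\sigma_j+\nu_j)+3(\sigma_j+\nu_j)+4\nu_j\Big]\le8ta_j(\sigma_j+\nu_j).
\end{equation}
Plain steps decrease $w$. Summing and using \eqref{eq:S},
\[
w_{k+1}\le6+8tS_k\le6+\tfrac14\max\{\epsilon\mu_{k+1},w_{k+1}\}.
\]
If $w_{k+1}>\epsilon\mu_{k+1}$, this forces $w_{k+1}\le8\le\epsilon\mu_{k+1}$, a contradiction. Thus \eqref{eq:inv} holds, and so do \eqref{eq:omega} and \eqref{eq:incr} for all $j\in\mathcal B_K$.

\paragraph{Counting oracle calls.} Suppose that $\lambda_K<8/\epsilon$. Then $\mu_{K+1}\le9/\epsilon$, and \eqref{eq:S} with \eqref{eq:inv} gives $S_K\le36\delta/\epsilon$.

By \eqref{eq:incr}, the balanced steps increase $w$ by at most $8tS_K\le9/4$ in total. Since $w_1\le6$ and $w_{K+1}\ge3/2$, the number of plain steps is at most
\[
\frac N{15}\Big(6+\frac94-\frac32\Big)<\frac N2 .
\]
Each of them makes one call.

For the balanced steps, \eqref{eq:omega} gives
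\[
t\cdot\#\mathcal B_K=\sum_{j\in\mathcal B_K}a_j\omega_j\le2S_K\le72\delta/\epsilon .
\]
Put $\ell=1+\ln(1/\delta)$. By Lemma~\ref{lem:bal}(a) and $\ln(\delta/\omega_j)\le\delta/\omega_j=\delta a_j/t$, a balanced iteration makes at most
\[
2+2\tau^{-2}\ln(1/\omega_j)\le2\tau^{-2}(\ell+\delta a_j/t)
\]
calls. As $\sum_{j\in\mathcal B_K}a_j\le9/\epsilon$, the balanced iterations together make at most
\[
\frac{2(72\ell+9)\delta}{\tau^2t\epsilon}\le\frac{162}{64}\cdot\frac{\ell\delta\sqrt N}{\tau\epsilon}<\frac N2
\]
calls, by \eqref{eq:N}. So iterations $1,\dots,K$ make fewer than $N$ calls, contrary to the definition of $K$.

\paragraph{Convergence of objective and feasibility.} We conclude that $\lambda_{K+1}\ge\lambda_K\ge8/\epsilon$. For $k\in\{K,K+1\}$ we then have $\mu_k=\lambda_k$. Lemma~\ref{lem:res} and \eqref{eq:inv} give $\res(x_k)\le\epsilon$, which proves part (ii). \qed

\section{Proofs of the corollaries}

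\paragraph{Corollary~\ref{cor:holder}.} Since $2\theta\le1$, we have $\res(x)^{2\theta}\le\epsilon^{2\theta}\max\{1,\res(x)/\epsilon\}$ and $\kappa\epsilon^\theta\ge\sqrt\epsilon$. Hence $\delta(\epsilon)\le\kappa\epsilon^\theta\le\tau$. Also $1+\ln(1/\delta(\epsilon))\le\ln(e/\epsilon)$. Now apply Theorem~\ref{thm:main}(ii). \qed

\paragraph{Corollary~\ref{cor:all}.} By Carath\'eodory's theorem in $\R^{n+1}$, representations with $n+2$ atoms suffice in the definition of $\var$. The weights and atoms $(\beta_j,s_j)_{j\le n+2}$ range over a compact set. On this set, with $x=\sum_j\beta_js_j$, consider the continuous nonnegative functions
\[
\Phi=\sum_j\beta_j\min_{\bar s\in\F}|s_j-\bar s|^2+|x-x^\star|^2,\qquad \Psi=\res(x).
\]
If $\Psi=0$, then $x\in\X^\star\subset\F$. Every atom of positive weight then lies in the face $\F$, and $Mx=Mx^\star$. So $\Phi=0$. By compactness, $m(\xi)=\max\{\Phi:\Psi\le\xi\}$ tends to $0$ as $\xi\downarrow0$.

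If $\res(x)\le\sqrt\epsilon$, then $\spr(x)^2\le m(\sqrt\epsilon)$. Otherwise $\spr(x)^2\le1\le\sqrt\epsilon\,\res(x)/\epsilon$. Therefore
\[
\delta(\epsilon)^2\le\max\{m(\sqrt\epsilon),\sqrt\epsilon\}\to0 .
\]
Fix any $\gamma>0$ and put $\epsilon=\gamma/\sqrt N$. For all large $N$, both $\delta(\epsilon)\le\tau$ and \eqref{eq:N} hold. Hence $\sqrt N\res(\hat x_N)\to0$.

For semialgebraic data, the set $\F=\X\cap\operatorname{aff}\F$ and the functions $\Phi,\Psi$ are semialgebraic. We use the \L ojasiewicz inequality (Bochnak et al., 1998, Corollary~2.6.7). For continuous semialgebraic functions on a compact semialgebraic set with $\Psi^{-1}(0)\subset\Phi^{-1}(0)$, it states that $|\Phi|^i\le C|\Psi|$ for some integer $i\ge1$ and some $C$. This gives \eqref{eq:holder} with $\theta=1/(2i)$. \qed

\paragraph{Corollary~\ref{cor:sdp}.} The recursion below is that of Sturm (2000). The letter $C$ denotes constants that depend only on the instance. Let $\Pi_i$ be the orthogonal projector onto $\mathcal U_i$, and put $\pi_i(x)=\tr((I-\Pi_i)x)$. A positive semidefinite block matrix satisfies $\|x_{12}\|^2\le\tr x_{11}\tr x_{22}$ and $\|x_{22}\|\le\tr x_{22}$. Hence
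\begin{equation}\label{eq:block}
\|x-\Pi_ix\Pi_i\|^2\le2\alpha\,\pi_i(x)\qquad\text{for }x\in\X .
\end{equation}
By \eqref{eq:below}, $|\ip{c}{x}-\psi^\star|\le C\res(x)$. Therefore $|\ip{Z_i}{x}|\le C\dist(x,\mathcal A)\le C\res(x)$. For some $\gamma_i>0$ we have $\Pi_{i-1}Z_i\Pi_{i-1}\succeq\gamma_i(\Pi_{i-1}-\Pi_i)$. With \eqref{eq:block}, this gives
\[
\gamma_i\big(\pi_i(x)-\pi_{i-1}(x)\big)\le\ip{Z_i}{\Pi_{i-1}x\Pi_{i-1}}\le C\big(\res(x)+\sqrt{\pi_{i-1}(x)}\big).
\]
Since $\pi_0=0$ and $\res$ is bounded on $\X$, induction yields $\pi_i(x)\le C\res(x)^{2^{1-i}}$ for $i\ge1$. In all cases, $\pi_d(x)\le C\res(x)^{2\theta}$.

The optimal face is $\F=\{s\in\X:\operatorname{range}(s)\subset\mathcal U_d\}$. For $s\in\X$, the matrix $\bar s=\Pi_ds\Pi_d+\pi_d(s)x^\star/\alpha$ lies in $\F$, and \eqref{eq:block} gives $|s-\bar s|^2\le C\pi_d(s)$. Because $\pi_d$ is linear, averaging over any representation of $x$ gives $\var(x)\le C\pi_d(x)$. Finally, $|x-x^\star|=\|Ax-b\|\le\res(x)\le C\res(x)^\theta$. This proves \eqref{eq:holder}, and the rate follows from Corollary~\ref{cor:holder} and \eqref{eq:below}. \qed

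\section{Proof of the lower bound}

Put $m=N+2$ and $\gamma=\frac12m^{-\theta/(2-2\theta)}$. Write $x=(x',x'')\in\R^m\times\R^m$. Take $f=0$, $g=0$, $B=0$, $Ax=Mx=x'$ and $\K=\{0\}$. For signs $\xi_1,\dots,\xi_m$ and a unit vector $\zeta\in\R^m$, let
\[
\X=\operatorname{conv}\big\{(0,\zeta),\ (\gamma\xi_1e_1,0),\ \dots,\ (\gamma\xi_me_m,0)\big\}.
\]
Its diameter in $|\cdot|$ is $\sqrt2\gamma\le1$, and $y^\star=0$ is a multiplier.

\paragraph{The error bound.} Let $\pi(x)=1-\ip{\zeta}{x''}$ be the total weight of the vertices other than $x^\star=(0,\zeta)$. For $x\in\X$,
\[
\gamma\pi(x)/\sqrt m\le\res(x)=|x-x^\star|\le\gamma\pi(x).
\]
Take the core $\F=\{x^\star\}$, which has infinite width. Since $\pi$ is affine with values in $[0,1]$, we get $\spr(x)^2\le\gamma^2\pi(x)$. The choice of $\gamma$ ensures $\gamma\le(\gamma/\sqrt m)^\theta$. Hence
\[
\spr(x)\le\gamma\pi(x)^{1/2}\le\gamma\pi(x)^\theta\le\res(x)^\theta .
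\]

\paragraph{The oracle.} Fix $\xi_1=1$ and give the method the starting point $(\gamma e_1,0)$. On a new query $(v',v'')$, choose an index $i$ that maximizes $|v'_i|$ among the indices whose signs are still free. Fix $\xi_i$ so that $\xi_iv'_i=-|v'_i|$. Then return a best vertex among those whose signs are fixed. A repeated query receives its earlier answer.

When the method has returned $\hat x$, fix the remaining signs arbitrarily. Choose $\zeta$ orthogonal to $\hat x''$ and to all queried vectors $v''$. This is possible because there are at most $N+1<m$ such vectors.

Each answer had value at most $-\gamma|v_i'|$. This is no larger than the value of any vertex whose sign was fixed later, and no larger than the value $0$ of $x^\star$. So all answers are valid for the final set $\X$.

Since $\hat x\in\X$ and $\ip{\zeta}{\hat x''}=0$, we have $\pi(\hat x)=1$. Therefore
\[
\res(\hat x)\ge\gamma/\sqrt m=\tfrac12m^{-1/(2-2\theta)},
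\]
which proves Theorem~\ref{thm:lower}. \qed

\end{document}
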